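# THREE KERNEL-DEPENDENT THRESHOLDS FOR THE UNIFORM CONSISTENCY OF A CONDITIONAL MODE ESTIMATOR WITH DOUBLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchoulak, Boukeloua and Messaci obtained the uniform strong consistency of a weighted double kernel conditional mode estimator, for a doubly censored response, when the bandwidths satisfy $nh_ng_n^5/\ln n\to\infty$. We determine how far the bandwidths can be reduced, assuming a continuous density, unique conditional modes, independent censoring and uniformly consistent weights.

If the uncensored observations are thinned instead of weighted, uniform consistency is possible even when $nh_ng_n\to0$. For regular bandwidths and three classes of log-concave kernels, all maximizers converge uniformly almost surely if and only if $k_n/(\ln(1/h_n)+r_n)\to\infty$. Here $k_n$ is an explicit function of $n$ and $nh_ng_n$, and $r_n$ is $\ln\ln n$, $(\ln n)^{1/3}$ or $(\ln n)^{1/2}$, according to the shape of the kernels at their maximum. No compactly supported Lipschitz probability kernels improve on the first threshold. These results include the classical estimator for complete data.

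For the weighted estimator itself, the exact condition is $nh_ng_n/\ln n\to\infty$, provided that the probability of an exact observation has a nonzero slope at one smooth interior conditional mode.

## 1. INTRODUCTION

Consider a pair $(X,Y)$ of real random variables with density $f$, and censoring variables $L\le R$. The data are $n$ independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where $Z=\max(\min(Y,R),L)$ and $\delta$ equals $1$, $2$ or $3$ according as $L\le Y\le R$, $Y>R$ or $Y<L$. Put $w(y)=P(L\le y\le R)$.

Fix compact intervals $S\subset\mathbb R$ and $S',S''\subset\,]0,\infty[$ of positive length, with $S'$ in the interior of $S''$. The target is the conditional mode
$$\theta(x)=\arg\max_{y\in S'}f(x,y),\qquad x\in S.$$
Up to a factor that does not depend on $y$, the *weighted estimator* of [(Benchoulak et al.)] maximizes over $y\in S'$ the sum
$$\widehat T_n(x,y)=\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)H\Big(\frac{y-Z_i}{g_n}\Big)\frac{1_{\{\delta_i=1\}}}{w_n(Z_i)}.$$
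Their choice is $w_n=|S_R^{(n)}-S_L^{(n)}|+1/n$, where $S_R^{(n)}$ and $S_L^{(n)}$ are the self-consistent estimators of the survival functions of $R$ and $L$ [(Turnbull, 1974)].

We also study a *thinned estimator*. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of everything else. Keep observation $i$ if $\delta_i=1$, $Z_i\in S''$ and $U_iw_n(Z_i)\le\inf_{S''}w_n$, and maximize
$$\widetilde T_n(x,y)=\sum_{i\le n,\ i\text{ kept}}K\Big(\frac{x-X_i}{h_n}\Big)H\Big(\frac{y-Z_i}{g_n}\Big).$$
Replacing weights by rejection sampling is a known device; see [(Zadrozny et al., 2003)]. For complete data $w=w_n=1$, and both estimators reduce to the classical one.

Let $\widehat\Theta_n(x)$ and $\widetilde\Theta_n(x)$ be the sets of maximizers in $S'$. We measure the error of the worst maximizer:
$$\widehat D_n=\sup_{x\in S}\ \sup_{y\in\widehat\Theta_n(x)}|y-\theta(x)|,\qquad \widetilde D_n=\sup_{x\in S}\ \sup_{y\in\widetilde\Theta_n(x)}|y-\theta(x)|.$$

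Uniform convergence of kernel conditional modes is studied in [(Collomb et al., 1987)] and [(Chen et al., 2016)] for complete data, and in [(Ould-Saïd and Cai, 2005)] under right censoring. For the unconditional mode, see [(Romano, 1988)]. These results rest on the uniform convergence of a kernel density estimator. Even with the sharp bounds of [(Einmahl and Mason, 2005)], that route requires $nh_ng_n/\ln n\to\infty$.

At and below this order, the closest results concern the *height* of kernel sums. They include the nonstandard limit laws of [(Deheuvels and Mason, 1992)] and [(Maumy and Varron, 2012)], the two-point concentration of scan statistics in [(Penrose, 2002)], and the limits of weighted scan statistics in [(McDiarmid and Müller, 2011)]. Lemmas 1–3 below are versions of standard estimates from this literature, and Lemma 6 is motivated by two-point concentration.

Our subject is the *location* of the maximum, simultaneously for all $x$. To our knowledge, the thresholds of Theorem 2 and their dependence on the kernels are new even for complete data.

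## 2. HYPOTHESES AND RESULTS

The censoring enters through two hypotheses.

$H_1$ : The pair $(L,R)$ is independent of $(X,Y)$, and $w$ is continuous and positive on $S''$.

$H_2$ : $w_n>0$ and $\sup_{S''}|w_n-w|\to0$ a.s.

Under the censoring assumptions of [(Benchoulak et al.)], their $w_n$ satisfies $H_2$, by the strong uniform consistency of the self-consistent estimators [(Chang and Yang, 1987)]. Any other choice satisfying $H_2$ is allowed, including $w_n=w$.

The remaining hypotheses concern the kernels, the density and the bandwidths.

$N_0$ : $K$ and $H$ are Lipschitz probability densities that vanish outside $[-1,1]$.

$N_1$ : $f$ is continuous on a neighbourhood of $S\times S'$, and $\theta(x)$ is unique for each $x\in S$.

$N_2$ : $h_n\to0$ and $g_n\to0$.

$N_3$ : $|\ln(h_{n+1}/h_n)|+|\ln(g_{n+1}/g_n)|=O(1/n)$.

$N_4$ : $K$ and $H$ are log-concave and maximal at $0$, and one of the following cases holds.

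| Case | Shape of the kernels | $r_n$ |
|---|---|---|
| (a) | $K$ is constant near $0$, and $H$ has a unique maximizer | $\ln\ln n$ |
| (b) | $K(u)\le K(0)(1-c_0\lvert u\rvert^q)$ on $[-1,1]$, for some $c_0>0$, $q\ge1$ | $(\ln n)^{1/3}$ |
| (c) | $K$ and $H$ are both constant near $0$ | $(\ln n)^{1/2}$ |

Case (b) covers the Epanechnikov, biweight, triweight and triangular kernels. Define
$$\lambda_n=nh_ng_n,\qquad \ell_n=\ln\Big(e+\frac{\ln n}{\lambda_n}\Big),\qquad k_n=\lambda_n+\frac{\ln n}{\ell_n}.$$

We begin with a lower bound that does not depend on the shape of the kernels.

**Theorem 1** *Assume $H_1$, $H_2$ and $N_0-N_3$. If $\widetilde D_n\to0$ a.s., then*
$$\frac{k_n}{\ln(1/h_n)+\ln\ln n}\to\infty .$$

The main result shows that this bound is attained in case (a), and gives the exact threshold in the other two cases.

**Theorem 2** *Assume $H_1$, $H_2$ and $N_0-N_4$. Then $\widetilde D_n\to0$ a.s. if and only if*
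$$\frac{k_n}{\ln(1/h_n)+r_n}\to\infty. \tag{1}$$
*Moreover, $\widetilde D_n\to0$ in probability if and only if $k_n/\ln(1/h_n)\to\infty$ in case* (a), *and if and only if* (1) *holds in cases* (b) *and* (c).

If $h_n\le n^{-c}$ for some $c>0$, condition (1) reduces to $\lambda_n/\ln n\to\infty$. The three thresholds thus appear because the two bandwidths may have different orders. The obstruction at $(\ln n)^{1/2}$ comes from tied maxima. The one at $(\ln n)^{1/3}$ does not (see the remark in Section 4.3).

For the weighted estimator, we need the censoring to vary near one conditional mode.

$H_3$ : For some $x_0\in S$, the point $y_0=\theta(x_0)$ is interior to $S'$, $f(x_0,\cdot)$ is differentiable at $y_0$, and
$$\liminf_{y\to y_0}\frac{w(y)-w(y_0)}{|y-y_0|}<0.$$

The last condition holds, for instance, when $w'(y_0)$ exists and is not zero.

**Theorem 3** *Assume $H_1$, $H_2$ and $N_0-N_2$.*

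*(i) Under $H_3$, $\widehat D_n\to0$ a.s. if and only if $\lambda_n/\ln n\to\infty$. The same condition characterizes convergence in probability.*

*(ii) Suppose that $f>0$ on $S\times S'$ and that $w$ has a unique minimizer $y^*$ on $S'$. If $\lambda_n=o(\ln n)$ and $\ln(1/h_n)=o(k_n)$, then*
$$\sup_{x\in S}\ \sup_{y\in\widehat\Theta_n(x)}|y-y^*|\to0\quad\text{in probability.}$$

## 3. ILLUSTRATION

Take the first model of [(Benchoulak et al.)]: $Y=X+0.2\varepsilon$, with $X$ exponential and $\varepsilon$ an independent standard normal variable. With $S=[2,3]$ and $S'=[1,4]$, we have $\theta(x)=x$. Let $L$ and $R-L$ be independent exponential variables with rates $100$ and $0.01$. Then $w$ exceeds $0.96$ and has a negative derivative on $S'$.

For $0<\gamma_1,\gamma_2<1$, choose
$$h_n=\exp(-(\ln n)^{\gamma_1}),\qquad nh_ng_n=\exp(-(\ln n)^{\gamma_2}).$$
The expected number of observations in a kernel window tends to zero, and $k_n\sim(\ln n)^{1-\gamma_2}$. Under $H_2$, the thinned estimator is uniformly strongly consistent exactly when:

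- in case (a), $\gamma_1+\gamma_2<1$;
- in case (b), $\gamma_1+\gamma_2<1$ and $\gamma_2<2/3$;
- in case (c), $\gamma_1+\gamma_2<1$ and $\gamma_2<1/2$.

In all three regions the weighted estimator converges in probability to the constant $4$, even with the true weights. These are asymptotic statements, not recommendations for the choice of bandwidths.

## 4. PROOFS

### 4.1. Preliminaries

We often drop the index $n$, and inequalities are meant for large $n$. Positive constants $c,C$ may change from line to line. The intervals $A,J,V$ below are compact and have positive length. By $N_1$, $\theta$ is continuous and $f(x,\theta(x))>0$.

Put $W(u,v)=K(u)H(v)/(\max K\,\max H)$ and $\overline W=\iint W$. For a point set $\Pi$ and a compact set $J$, write
$$T(\Pi;x,y)=\sum_{(x',y')\in\Pi}W\Big(\frac{x-x'}h,\frac{y-y'}g\Big),\qquad T(\Pi;x,J)=\max_{y\in J}T(\Pi;x,y).$$
The *window* at $(x,y)$ is $[x-h,x+h]\times[y-g,y+g]$.

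For the thinned estimator, let $\Xi_n$ be the set of kept points, and put $\phi=\underline wf$ with $\underline w=\min_{S''}w$. For the weighted estimator, let $\Xi_n$ be the set of uncensored points with ordinate in $S''$, and put $\phi=wf$.

Let $E_1<E_2<\cdots$ be the arrival times of an independent Poisson process of rate one. By $H_1$, the set
$$\{(X_i,Y_i):E_i\le s,\ \delta_i=1,\ Y_i\in S'',\ U_iw(Y_i)\le a\}$$
is a Poisson process of intensity $sf\min(w,a)$ on $\mathbb R\times S''$. Given $0<\epsilon<1$, take $s=(1\pm\epsilon/3)n$. Take $a=(1\pm\epsilon/3)\underline w$ for the thinned estimator and $a=1$ for the weighted one.

This gives Poisson processes $\Pi_n^\pm$, increasing in $n$, with intensities $n\phi^\pm$, where $(1-\epsilon)\phi\le\phi^-\le\phi^+\le(1+\epsilon)\phi$. Since $E_n/n\to1$ and $H_2$ holds,
$$\Pi_n^-\subset\Xi_n\subset\Pi_n^+\quad\text{for all large $n$, a.s.} \tag{2}$$
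All these processes are restrictions of one marked Poisson process to deterministic sets. Hence successive differences of nested ones are independent, and a smaller one is an independent thinning of a larger one.

**Lemma 1** *For every $b>0$ there is $C_1$ such that, with probability at least $1-n^{-2}$, no window centred in $S\times S'$ contains more than $C_1k+1$ points of a given Poisson process of intensity at most $bn$.*

*Proof.* Every window lies in one of $O(n/\lambda)$ rectangles of size $3h\times3g$. Put $\nu=9b\lambda$ and $j=\lceil C_1k\rceil$. A rectangle contains more than $j$ points with probability at most $\nu^{j+1}/(j+1)!\le\nu(e\nu/j)^j$.

With $u=\ln n/\lambda$, we have $k/\lambda=1+u/\ln(e+u)\ge c\sqrt{e+u}=ce^{\ell/2}$. For large $C_1$, therefore, $(e\nu/j)^j\le e^{-j\ell/2}\le n^{-C_1/2}$. A union bound concludes. ∎

**Lemma 2** *For every $\epsilon>0$ there is $B$ such that, a.s., for all large $n$ with $\lambda_n\ge B\ln n$,*
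$$\sup_{S\times S'}\big|T(\Xi_n;x,y)/(\lambda\overline W)-\phi(x,y)\big|\le\epsilon.$$

*Proof.* For these $n$ we have $h,g\ge1/n$, so $T(\Xi_n;\cdot,\cdot)$ has Lipschitz constant $O(n^2)$. It is enough to consider a grid of mesh $n^{-3}$. Use (2) with a sufficiently small parameter. At each of the $O(n^6)$ grid points, $T(\Pi_n^\pm;x,y)$ has mean within $\epsilon\lambda\overline W/3$ of $\lambda\overline W\phi(x,y)$, variance $O(\lambda)$, and terms bounded by one. By Bernstein's inequality, a deviation of $\epsilon\lambda\overline W/3$ has probability at most $2e^{-c\lambda}$. For large $B$, the Borel–Cantelli lemma applies. ∎

Call a subsequence *sparse* if, along it, $\lambda/\ln n\to\alpha\in[0,\infty[$ and $\ln(1/h)=o(k)$. Then $k\to\infty$ and $k=O(\ln n)$. We always have $\ln(1/\lambda)\le\ell$, and $k\le1+\ln n/\ell$ when $\lambda\le1$. Consequently, along a sparse subsequence,
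$$h=n^{o(1)},\qquad\lambda=n^{o(1)},\qquad g=n^{-1+o(1)}. \tag{3}$$
If $\alpha=0$, we also have $\lambda=o(k)$, $k\ell\sim\ln n$ and $\ln(k/\lambda)\sim\ell$.

Let $I(t)=\sup_{s\ge0}\{st-\iint(e^{sW}-1)\}$, and let $\Gamma:[0,\infty[\,\to[\overline W,\infty[$ be the inverse of its restriction to $[\overline W,\infty[$. The function $\Gamma$ is concave, and is smooth with positive derivative on $]0,\infty[$. Along a sparse subsequence, define
$$\tau(b)=1\quad\text{if }\alpha=0,\qquad\tau(b)=\beta b\,\Gamma\Big(\frac1{\alpha b}\Big)\quad\text{if }\alpha>0,$$
where $\beta=\lim\lambda/k$. If $\alpha>0$, then $\tau$ is strictly increasing, because $\Gamma$ is concave and $\Gamma(0)>0$.

Finally, for a Poisson process $(u_i,v_i)$ of intensity $b\lambda$ in the plane, put
$$M_b=\max_{|v|\le1}\sum_iW(u_i,v_i+v).$$
This variable depends only on the points in $R_0=[-1,1]\times[-2,2]$. It has the law of $T(\Pi;x,[y-g,y+g])$ when $\Pi$ is Poisson with intensity $bn$.

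**Lemma 3** *Fix $b,t>0$. Along a sparse subsequence there is $c>0$ such that $P(M_b\ge tk)\ge n^{-1+c}$ if $t<\tau(b)$, and $P(M_b\ge tk)\le n^{-1-c}$ if $t>\tau(b)$.*

*Proof.* First consider $T_0=\sum_iW(u_i,v_i)$. If $\alpha>0$, Cramér's theorem gives
$$P(T_0\ge tk)=n^{-\alpha bI(t/(\beta b))+o(1)}.$$

If $\alpha=0$, bounding $T_0$ by the number of points in $[-1,1]^2$ gives
$$P(T_0\ge tk)\le\big(4eb\lambda/(tk)\big)^{tk}=n^{-t+o(1)}.$$
Conversely, $T_0\ge tk$ if $j=\lceil tk/(1-\epsilon)\rceil$ points fall in $\{W>1-\epsilon\}$. The expected count $\nu$ of this set is of order $\lambda$, so that event has probability at least $e^{-\nu}(\nu/j)^j=n^{-t/(1-\epsilon)+o(1)}$.

Both assertions therefore hold for $T_0$, and $M_b\ge T_0$. By the calculation in Lemma 1, $R_0$ contains $O(k)$ points outside an event of probability $n^{-2}$. In that case $M_b$ exceeds the maximum over a grid of mesh $1/k$ by $O(1)$. A union bound over this grid concludes. ∎

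### 4.2. Sufficiency in Theorem 2

When $\alpha=0$, the level $\tau(b)$ does not depend on $b$, so Lemma 3 cannot locate the mode. The next lemma gives the finer comparison that is needed. Put $\eta=e^{-r_n}$ in case (b), and $\eta=0$ in cases (a) and (c).

**Lemma 4** *Assume $N_4$ and $\ln(1/h)=o(k)$. In cases* (b) *and* (c), *assume also $r_n=o(k)$. Let $0<b<b'$ and $B>0$. There is $c>0$ such that, for all large $n$ with $\lambda\le B\ln n$, some $t>0$ satisfies*
$$P(M_{b'}\ge t)\ge gk,\qquad P(M_b\ge(1-\eta)t)\le ge^{-ck}.$$

*Proof.* By extraction, it suffices to work along a sparse subsequence. Choose a quantile $t$ such that
$$P(M_{b'}>t)\le gk\le P(M_{b'}\ge t).$$
Lemma 3 and (3) give $t/k\to\tau(b')$. If $\alpha>0$, then $\tau(b')>\tau(b)$, and Lemma 3 finishes the proof because $k=O(\ln n)$.

Suppose that $\alpha=0$, so that $t\sim k$. Fix $b<b''<b'$. On $R_0$, the likelihood ratio of intensity $b\lambda$ to intensity $b''\lambda$ is $e^{8(b''-b)\lambda}(b/b'')^N$, where $N$ is the number of points. Since $W\le1$,
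$$P(M_b\ge(1-\eta)t)\le e^{8(b''-b)\lambda}(b/b'')^{(1-\eta)t}\,P(M_{b''}\ge(1-\eta)t).$$
As $\lambda=o(k)$, it remains to prove that $P(M_{b''}\ge(1-\eta)t)\le2gk$.

Take a process $(u_i,v_i)$ of intensity $b''\lambda$. Let $M$ be its maximum, attained at $v^*$, and put $\xi_i=W(u_i,v_i+v^*)$. Multiply all the points by $\rho=(b''/b')^{1/2}$. The new process has intensity $b'\lambda$; call its maximum $M'$. Log-concavity and $W(0,0)=1$ give $W(\rho z)\ge W(z)^\rho$. Evaluating the new sum at $\rho v^*$, we obtain
$$M'\ge\sum_i\xi_i^\rho\ge M+(1-\rho)\sum_i\xi_i(1-\xi_i).$$

Let $\mathcal E=\{M\ge(1-\eta)t,\ M'\le t\}$. Since $P(M'>t)\le gk$, it suffices to show that
$$P(\mathcal E)\le P(M'>t). \tag{4}$$
On $\mathcal E$ we have $\sum\xi_i(1-\xi_i)\le\Delta$, where $\Delta=\eta t/(1-\rho)\to0$. The number of indices with $\xi_i>1/2$ is then within $2\Delta$ of $M$, hence within $3\Delta$ of $t$. Let $j\sim k$ be an integer nearest to $t$. It follows that, on $\mathcal E$, there are $j$ points with $\xi_i\ge1-2\Delta$.

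*Case* (a). Here $\Delta=0$, so these $j\ge2$ points all have ordinate $-v^*$. Thus $P(\mathcal E)=0$.

*Case* (b). These points lie in $R_0$ and satisfy $c_0|u_i|^q\le2\Delta$. Hence
$$P(\mathcal E)\le(C\lambda\Delta^{1/q})^j/j!.$$
By $N_0$, $W>1-1/(2j+2)$ on a square of side $c/j$. If $j+1$ points of the new process fall there, then $M'>j+1/2\ge t$. Thus
$$P(M'>t)\ge\tfrac12(c\lambda/j^2)^{j+1}/(j+1)!.$$
The logarithm of the ratio of these two bounds is at most
$$\ln(1/\lambda)+O(k\ln k)-jr_n/q.$$
It tends to $-\infty$, because $\ln k=o(r_n)$ and $\ln(1/\lambda)\le\ell\sim r_n^3/k=o(kr_n)$.

*Case* (c). The $j$ points lie in a vertical translate of the rectangle $Q=\{W=1\}$, whose area $|Q|$ is positive. Singling out the lowest point gives
$$P(\mathcal E)\le8b''\lambda\,(b''\lambda|Q|)^{j-1}/(j-1)!.$$
With $\nu=b'\lambda|Q|$, we also have $P(M'>t)\ge e^{-\nu}\nu^{j+1}/(j+1)!$. The ratio is at most $Cj^2\lambda^{-1}e^\nu\rho^{2j}$. It tends to zero, because $\nu=o(k)$ and $\ln(1/\lambda)\le\ell\sim r_n^2/k=o(k)$.

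This proves (4) in every case. ∎

*Proof of sufficiency.* Assume (1). Fix $x_0\in S$ and $\gamma>0$, and let $F=\{y\in S':|y-\theta(x_0)|\ge\gamma\}$. Choose an interval $A$, which is a neighbourhood of $x_0$ in $S$, an interval $J\subset S'$, and numbers $b,b'$ such that
$$\sup_A|\theta-\theta(x_0)|\le\gamma,\qquad\max_{A\times F}\phi<b<b'<\min_{A\times J}\phi.$$
By compactness of $S$, it is enough to show that, a.s., for all large $n$,
$$T(\Xi_n;x,F)<T(\Xi_n;x,J)\quad\text{for every }x\in A. \tag{5}$$
For a suitable $B$, Lemma 2 settles the indices with $\lambda_n\ge B\ln n$.

Fix $\rho\in\,]1/2,1[$ close to one, and then a small $\epsilon>0$. Divide the integers into blocks $\{n:e^{p\epsilon}\le n<e^{(p+1)\epsilon}\}$. In each block that contains an index $m$ with $\lambda_m\le B\ln m$, select one such $m$. Below, $h,g,k,\eta$ and the level $t$ of Lemma 4 refer to $m$. By $N_3$, the ratios $h_n/h$ and $g_n/g$ lie in $[\rho,1/\rho]$ throughout the block. Let $\Pi^-$ be the lower process in (2) at the first index of the block, and $\Pi^+$ the upper process at its last index.

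Let $d=\eta^2$ in case (b), and let $d$ be a small positive constant otherwise. For $|u'|\le4d$, log-concavity gives
$$W(\rho(u+u'),\rho v)\ge W(u,v)^\rho\,W\Big(\frac{\rho u'}{1-\rho},0\Big)^{1-\rho}\ge\sqrt{1-\eta}\;W(u,v).$$
The last step uses the Lipschitz property of $K$ in case (b), and its flat top in the other cases.

Write $T^{[\sigma]}$ for the sum computed with bandwidths $\sigma h,\sigma g$. Under $N_4$, the sums increase with each bandwidth. Hence, on (2), for every $n$ in the block and $|x-x'|\le dh$,
$$\sqrt{1-\eta}\;T^{[\rho^2]}(\Pi^-;x',y)\le T(\Xi_n;x,y)\le\frac{T^{[\rho^{-2}]}(\Pi^+;x',y)}{\sqrt{1-\eta}},$$
where the middle sum uses $h_n,g_n$. So (5) holds throughout the block if, for every $x'$ in a grid of $A$ of mesh $dh$,
$$T^{[\rho^{-2}]}(\Pi^+;x',F)<(1-\eta)t,\qquad T^{[\rho^2]}(\Pi^-;x',J)\ge t.$$

By the choice of $\rho$ and $\epsilon$, the first variable is bounded by the maximum of $O(1/g)$ variables, each stochastically smaller than $M_b$. The second is at least the maximum of $c/g$ independent variables, each stochastically larger than $M_{b'}$. By Lemma 4, the probability that one of these inequalities fails on the grid is at most
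$$\frac C{dh}\Big(e^{-ck}+(1-gk)^{c/g}\Big)\le e^{-c'k},$$
since $\ln(1/(dh))=o(k)$. Condition (1) implies $k_m/\ln\ln m\to\infty$, and $\ln\ln m\sim\ln p$. These bounds are therefore summable in $p$, which proves (5).

In case (a), suppose only that $k_n/\ln(1/h_n)\to\infty$. The same bound, with $m=n$, tends to zero and gives convergence in probability. ∎

### 4.3. Theorem 1 and necessity in Theorem 2

For $0<\epsilon\le1/2$, an *$\epsilon$-configuration* consists of intervals $A\subset S$ and $J,V\subset S'$ and a number $b>0$ such that:

- $J$ and $V$ are disjoint and have the same length;
- $\theta(A)$ is at a positive distance $d_0$ from $S'\setminus V$;
- $(1-\epsilon)b<\phi<b$ on $A\times(J\cup V)$.

By continuity, such configurations exist near every point $(x_0,\theta(x_0))$. We say that a *failure* occurs at $n$ if $T(\Xi_n;x,J)\ge T(\Xi_n;x,V)$ for some $x\in A$. A maximizer then lies outside $V$. For the thinned estimator, this gives $\widetilde D_n\ge d_0$.

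Choose the processes in (2) so that $(1-\epsilon)b<\phi^-\le\phi^+<b$ on a compact neighbourhood of $A\times(J\cup V)$. On that neighbourhood, add independent points to $\Pi_n^+$ to obtain a Poisson process $\Pi^*$ of intensity exactly $bn$. Given $\Pi^*$, its points belong to $\Pi_n^-$ independently, each with probability at least $1-\epsilon$.

For fixed $x\in A$, the variables $T(\Pi^*;x,J)$ and $T(\Pi^*;x,V)$ are independent and identically distributed. By symmetry and Lemma 1, with probability at least $1/3$, the first is at least the second and is realized by a window with at most $C_1k+1$ points. Requiring all these points to belong to $\Pi_n^-$ gives
$$P\big(T(\Pi_n^-;x,J)\ge T(\Pi^*;x,V)\big)\ge\tfrac13(1-\epsilon)^{C_1k+1}. \tag{6}$$
Here $C_1$ does not depend on the configuration, since $b\le2\max_{S\times S'}\phi$. On (2), the event in (6) implies a failure.

**Lemma 5** *Suppose that $k_n\le B\ln(1/h_n)$ along a subsequence. For small $\epsilon$ and every $\epsilon$-configuration, the probability of a failure tends to one along that subsequence.*

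*Proof.* For small $\epsilon$, the bound in (6) is at least $c\sqrt h$. Take $c/h$ points of $A$, spaced $3h$ apart. The corresponding events are independent, so one of them occurs with probability tending to one. ∎

*Proof of Theorem 1.* Lemma 5 shows that $k_n/\ln(1/h_n)\to\infty$ is necessary, even for convergence in probability.

Suppose now that $k_n\le B\ln\ln n$ along a subsequence. For such $n$, set
$$m_i=n\big\lceil e^{\sqrt{\ln n}}\big\rceil^{\,i},\qquad0\le i\le(\ln n)^{1/4}.$$
By $N_3$, both $\ln(m_i/n)$ and $\ln(\lambda_{m_i}/\lambda_n)$ are $O((\ln n)^{3/4})$, whereas $\ell_n\ge\ln n/(B\ln\ln n)$. Hence $k_{m_i}\le2B\ln\ln n$ for all $i$.

Fix an $\epsilon$-configuration and $x\in A$. At sample size $m_i$, $i\ge1$, call the points of $\Pi^+_{m_{i-1}}$ old. Given $\Pi^+_{m_i}$, each of its points is old with probability at most $e^{-\sqrt{\ln n}}$. By Lemma 1 and a union bound, with probability tending to one, for every $i$ the lowest window realizing $T(\Pi^+_{m_i};x,V)$ contains no old point. Deleting the old points then leaves these maxima unchanged.

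Delete the old points from $\Pi^\pm_{m_i}$ before constructing $\Pi^*$, and use independent added points for each $i$. The strict bounds on the intensities persist, so (6) still holds. The resulting events are independent in $i$. For small $\epsilon$, each has probability at least $(\ln n)^{-1/5}$. Thus, with probability tending to one, a failure occurs at some $m_i\ge n$. This excludes $\widetilde D_n\to0$ a.s. ∎

For the other two thresholds, we select sample sizes at which, for a given $x$, clusters of $j$ points are abundant and clusters with a larger sum than $j$ are absent.

**Lemma 6** *Assume $N_3$ and $k_n/\ln(1/h_n)\to\infty$. Suppose that $k_n\le B(\ln n)^{1/p}$ infinitely often, where $p\in\{2,3\}$. There is $c_1>0$, depending only on $B$ and $p$, with the following property. For every $a>0$, there are a subsequence of sample sizes and integers $j\to\infty$ along which*
$$(a\lambda)^j/j!\sim g\lambda^{-1/2},\qquad\lambda\le\exp(-c_1j^{p-1}). \tag{7}$$

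*Proof.* Take a large $n$ with $k_n\le B(\ln n)^{1/p}$, and put $j=\lceil2B(\ln n)^{1/p}\rceil$. For $m\ge n$, define
$$\psi_m=\frac{a^j\lambda_m^{j+1/2}}{j!\,g_m}=\frac{a^j\lambda_m^{j-1/2}\,mh_m}{j!}.$$
Since $\ln(1/\lambda_n)\sim\ell_n\ge(\ln n)^{1-1/p}/B$, we have $\psi_n<1$.

With $j$ fixed, $\psi_m\to\infty$ as $m\to\infty$. Indeed, $\psi_m\ge a^j/(j!\,g_m)$ when $\lambda_m\ge1$, and (3) applies along the remaining indices.

Let $m>n$ be the first index with $\psi_m\ge1$. By $N_3$, $\psi_m\le e^{O(j/n)}$, so $\psi_m\to1$ as $n\to\infty$. This is the first part of (7).

The first expression for $\psi_m$ now gives $\lambda_m=O(j)$. Hence $k_m=O(\ln m)$ and $h_m=m^{o(1)}$. Since $j\ln j=o(\ln m)$, the second expression gives $j\ln(1/\lambda_m)\sim\ln m$. As $\ln m\ge(j/(3B))^p$, the second part of (7) follows. ∎

Suppose now that $\widetilde D_n\to0$ in probability and that (1) fails, in case (b) or (c). By Lemma 5, $k_n/\ln(1/h_n)\to\infty$. Hence $k_n\le Br_n$ infinitely often, for some $B$, and Lemma 6 applies. We fix an $\epsilon$-configuration, with $\epsilon$ small in terms of $c_1$ and the kernels. We show that the probability of a failure tends to one along the subsequence (7), which is a contradiction.

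*Necessity in case* (b). Use (7) with $p=3$ and $a=1$. Then $C^j=\lambda^{o(1)}$ for every constant $C>0$.

Fix an interval $A_0\subset A$ of length $h$. Let $\mathcal G$ be the event that every window centred in $A_0\times(J\cup V)$ contains at most $j$ points of $\Pi^*$. Covering these windows by $O(1/g)$ rectangles, we get
$$P(\mathcal G^c)\le\frac Cg\,\frac{(C\lambda)^{j+1}}{(j+1)!}\le\lambda^{1/2+o(1)}\to0.$$

Choose $C_0$ such that $W(u,v)\ge1-C_0\max(|u|,|v|)$, and put
$$s=\lambda^{1/(8j)},\qquad t=j(1-C_0s),\qquad\zeta=(C_0js/c_0)^{1/q}.$$
By (7), $t>j-1$ and $s\le\zeta\le e^{-c_2j}$, where $c_2=c_1/(9q)$. For $x\in A_0$, let $\Pi_x^*$ and $\Pi_x^-$ be the restrictions of $\Pi^*$ and $\Pi_n^-$ to the thin strip $[x-\zeta h,x+\zeta h]\times\mathbb R$.

There are $c/g$ disjoint boxes $[x-sh,x+sh]\times[y-sg,y+sg]$ with $y\in J$. Each contains at least $j$ points of $\Pi^*$ with probability at least
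$$\tfrac12(4b\lambda s^2)^j/j!=g\lambda^{-1/4+o(1)}.$$
By independence, $P(T(\Pi_x^*;x,J)\ge t)\to1$, uniformly in $x$. Repeat the argument for (6) in the thin strip, using $\mathcal G$ in place of Lemma 1. It shows that the event
$$\mathcal E_x=\big\{T(\Pi_x^-;x,J)\ge\max\big(t,\,T(\Pi_x^*;x,V)\big)\big\}$$
has probability at least $(1-\epsilon)^j/3$.

The interval $A_0$ contains at least $1/(3\zeta)\ge e^{c_2j}/3$ points whose thin strips are disjoint. The corresponding events $\mathcal E_x$ are independent. If $(1-\epsilon)e^{c_2}>1$, one of them occurs with probability tending to one.

Finally, suppose that $\mathcal G$ holds and that $T(\Pi^*;x,y)\ge t$ for some $y\in V$. That window then contains exactly $j$ points, and each has $1-W\le j-t=C_0js$. By the condition defining case (b), all of them lie in the thin strip. Therefore, on $\mathcal G\cap\mathcal E_x$,
$$T(\Pi^*;x,V)\le\max\big(t,\,T(\Pi_x^*;x,V)\big)\le T(\Pi_x^-;x,J). \tag{8}$$
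By (2), this gives a failure. ∎

**Remark** In case (b), multiplying all horizontal distances to $x$ by a common factor smaller than one strictly increases a positive maximum, provided these distances are nonzero. Given the number of points and their ordinates, each positive level set of $T(\Pi^*;x,V)$ therefore meets almost every ray at most once. So this variable has no atom in $]0,\infty[$. The two ends of (8) are independent, and hence a.s. unequal when positive. Thus *every* maximizer at $x$ lies outside $V$, and no rule for breaking ties avoids the threshold $(\ln n)^{1/3}$.

*Necessity in case* (c). Use (7) with $p=2$ and $a=b|Q|$, where $Q=\{W=1\}$. Fix $x\in A$.

Consider $c/g$ disjoint windows centred in $\{x\}\times J$. In each of them, the part where $W=1$ contains at least $j$ points of $\Pi_n^-$ with probability at least
$$\tfrac12((1-\epsilon)a\lambda)^j/j!\ge cg(1-\epsilon)^j\lambda^{-1/2}.$$
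For small $\epsilon$, $(1-\epsilon)^j\lambda^{-1/2}\to\infty$. Hence $P(T(\Pi_n^-;x,J)\ge j)\to1$.

For $0<d<1$, let $W_d(u,v)=\max_{|v'|\le d}W(u,v+v')$. As $s\to\infty$, $\iint_{R_0}e^{-s(1-W)}\to|Q|$. We can thus fix a large $s$, and then a small $d$, such that
$$b\iint_{R_0}e^{-s(1-W_d)}\le(1+\epsilon)a.$$
For a Poisson process of intensity $b\lambda$, the sum of $W_d$ can exceed $j$ only if $R_0$ contains $i>j$ points. Conditioning on $i$ and applying the exponential Markov inequality, we bound the probability of this event by
$$\sum_{i>j}e^{s(i-j)}\frac{((1+\epsilon)a\lambda)^i}{i!}\le C\lambda\,\frac{((1+\epsilon)a\lambda)^j}{j!}.$$
A union bound over a grid of $V$ of mesh $dg$ gives
$$P(T(\Pi^*;x,V)>j)\le C(1+\epsilon)^j\lambda^{1/2},$$
which tends to zero for small $\epsilon$. A failure therefore occurs with probability tending to one. This completes the proof of Theorem 2. ∎

### 4.4. Proof of Theorem 3

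Here $\phi=wf$. By $H_1$ and $H_2$, a.s. and uniformly on $S\times S'$,
$$\frac{\widehat T_n(x,y)}{\max K\,\max H}=(1+o(1))\,\frac{T(\Xi_n;x,y)}{w(y)}. \tag{9}$$
If $\lambda_n/\ln n\to\infty$, Lemma 2 shows that this quantity, divided by $\lambda\overline W$, converges uniformly to $f$ a.s. By $N_1$ and compactness, $\widehat D_n\to0$ a.s.

Next consider a sparse subsequence, and a rectangle $A\times J\subset S\times S'$ on which $0<b<\phi<b'$. For every $\epsilon>0$, with probability tending to one,
$$\tau(b)-\epsilon\le T(\Xi_n;x,J)/k\le\tau(b')+\epsilon\quad\text{for all }x\in A.$$
To see this, use (2) and a grid of $A$ of mesh $h/k$, which has $n^{o(1)}$ points. At each grid point, apply Lemma 3 to $c/g$ well separated subintervals of $J$ for the lower bound, and to a covering by $O(1/g)$ intervals for the upper bound. By (3), the exceptional probability is $O(n^{-c})$ per grid point. By Lemma 1, the sums vary by $O(1)$ between neighbouring grid points.

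Put $\Phi(x,y)=\tau(f(x,y)w(y))/w(y)$. Subdividing into small rectangles and using (9), we obtain, whenever $f>0$ on $A\times J$,
$$\sup_{x\in A}\left|\frac{\max_{y\in J}\widehat T_n(x,y)}{k\,\max K\,\max H}-\max_{y\in J}\Phi(x,y)\right|\to0\quad\text{in probability.} \tag{10}$$
If $\alpha=0$, then $\Phi=1/w$. Applying (10) to $J=S'$, and to the intervals left after removing a small neighbourhood of $y^*$, proves (ii).

It remains to prove necessity in (i). Suppose that $\lambda_n/\ln n$ does not tend to infinity. Then either $k_n\le B\ln(1/h_n)$ along a subsequence, for some $B$, or there is a sparse subsequence.

In the first case, $H_3$ provides points $y_1$ arbitrarily close to $y_0$ with $w(y_1)<w(y_0)$. For every $\epsilon$, we can therefore choose an $\epsilon$-configuration with $\max_Jw<\min_Vw$. For small $\epsilon$, Lemma 5 and (9) show that, with probability tending to one, some $x\in A$ satisfies $\max_J\widehat T_n(x,\cdot)\ge\max_V\widehat T_n(x,\cdot)$. Then $\widehat D_n\ge d_0$.

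In the second case, $\Phi(x_0,y)=\Psi(f(x_0,y),w(y))$, where
$$\Psi(u,v)=\frac1v\quad\text{if }\alpha=0,\qquad\Psi(u,v)=\beta u\,\Gamma\Big(\frac1{\alpha uv}\Big)\quad\text{if }\alpha>0.$$
For $u,v>0$, $\Psi$ is continuously differentiable and $\partial_v\Psi<0$. Since $y_0$ is an interior maximizer at which $f(x_0,\cdot)$ is differentiable, $f(x_0,y)-f(x_0,y_0)=o(|y-y_0|)$. By $H_3$, $w(y)-w(y_0)\le-c|y-y_0|$ along a sequence tending to $y_0$. Hence $\Phi(x_0,y_1)>\Phi(x_0,y_0)$ for some $y_1$ near $y_0$.

Apply (10) to short intervals around $y_0$ and $y_1$. With probability tending to one along the subsequence, $\widehat\Theta_n(x_0)$ misses a fixed neighbourhood of $\theta(x_0)$. In both cases, $\widehat D_n$ does not tend to zero in probability. ∎
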